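\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{\Large\bf Sharp step-size conditions for kernel-based collocation\\ of degenerate Zakai equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the uniform time step must be in the explicit kernel-based
collocation method for Zakai equations. Let $s>d/2+2$ be the Sobolev order of
the kernel and $\Delta x$ the fill distance. For the model equation
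$du=\frac12\partial_1^2u\,dt+\partial_1u\,dW$, arbitrary points and
$\Delta t\le(\Delta x)^2$, the mean-square amplification is at least
$c\exp(c\omega)$, where $\omega=(\Delta t/(\Delta x)^{4-4/s})^{s/(s-2)}$.
On quasi-uniform points an upper bound of the same form holds if the
coefficients are constant or the kernel is of Mat\'ern type. For the model
equation, Wendland kernels and quasi-uniform points in a cube growing at least
polynomially, the threshold for mean-square convergence for all smooth compactly
supported data is $\Delta t\asymp(\Delta x)^{4-4/s}|\log\Delta x|^{1-2/s}$.
For the same equation and kernels on sufficiently large uniform grids, with
$\Delta t\asymp(\Delta x)^\sigma$ and $2<\sigma<4-4/s$, the method converges in
$L^p(\Omega)$ for $p<3/2$ and can diverge for $p>3/2$. An implicit drift moves
this critical exponent only to $5/2$.
\end{abstract}

\section{Introduction}\label{sec:1}

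This paper deals with the stability of numerical solutions of the Zakai equation
\begin{equation}\label{eq:zakai}
 du(t,x)=L_0u(t,x)\,dt+\sum_{k=1}^mL_ku(t,x)\,dW_k(t),\quad 0\le t\le T,\ x\in\R^d,
\end{equation}
with $u(0,\cdot)=u_0$. Here $W_1,\dots,W_m$ are independent standard Wiener
processes on a probability space $(\Omega,\mathcal F,\mathbb P)$, and
\[
 L_0f=\frac12\sum_{i,j=1}^d\partial_i\partial_j(a_{ij}f)+\sum_{i=1}^d\partial_i(b_if),
 \qquad L_kf=\beta_kf+\sum_{i=1}^d\partial_i(\gamma_{ik}f).
\]
The unnormalized conditional density of a partially observed diffusion solves an
equation of this form; see Rozovskii \cite{roz}. The matrix
$a-\gamma\gamma^{\mathsf T}$ is in general only semidefinite. It is singular when
some component of the signal has no noise other than that of the observation.

Nakano \cite{nak} approximates \eqref{eq:zakai} by the Euler--Maruyama scheme,
with derivatives computed from a kernel interpolant as in Kansa's method
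\cite{kan}. For Wendland kernels of smoothness index $\tau\ge3$, and allowing
$a-\gamma\gamma^{\mathsf T}$ to be singular, he bounds the mean-square error by
\begin{equation}\label{eq:nak}
 C\exp(T\kappa_h)\bigl(\Delta t+(\Delta x)^{2\tau-3}\bigr),
\end{equation}
where $\kappa_h$ is formed from absolute row sums of the discrete operators. The
corrected version of \cite{nak} withdraws an earlier convergence claim and does
not decide whether \eqref{eq:nak} tends to zero for any concrete family of points.

We ask how far the factor $\exp(T\kappa_h)$ can be reduced. One might expect that
a constant would do under the parabolic condition $\Delta t\le c(\Delta x)^2$.
This is false, whatever the points. Our example is
\begin{equation}\label{eq:model}
 du=\tfrac12\partial_1^2u\,dt+\partial_1u\,dW,
\end{equation}
whose solution is $u(t,x)=u_0(x+W(t)\ee)$, with $\ee$ the first unit vector. If
the native space of the kernel is $H^s(\R^d)$, $s>d/2+2$, and
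$\Delta t\le(\Delta x)^2$, then the mean-square amplification in that space is at
least $c\exp(c\omega_h)$, where
\begin{equation}\label{eq:omega}
 \omega_h=\left(\frac{\Delta t}{(\Delta x)^{4-4/s}}\right)^{s/(s-2)}
\end{equation}
(Theorem \ref{thm:lower}). On quasi-uniform points this is sharp up to the
constants. Theorem \ref{thm:upper} gives the matching upper bound and an error
estimate, provided that the coefficients are constant or the kernel is of
Mat\'ern type. For Wendland kernels and \eqref{eq:model}, Corollary \ref{cor}
locates the threshold for convergence, including its logarithmic factor. Above
the threshold, the error at the collocation points is unbounded for a fixed
smooth probability density $u_0$.

The exponent has a simple explanation. For a wave of frequency $\lambda$, the
Euler--Maruyama step creates energy at the rate $\Delta t\,\lambda^4/4$. The
derivative of a kernel interpolant does not belong to the trial space, so
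interpolating it again removes energy, at a rate of order
$(\Delta x)^{2s-2}\lambda^{2s}$. The largest difference of these rates is of order
$\omega_h$. On scattered points there are no Fourier modes, and two other
arguments take their place. The lower bound uses the self-adjointness of the
operator that propagates second moments. The upper bound uses a lower estimate
for the energy removed by interpolation.

\paragraph{Relation to earlier work.}
Hon et al.\ \cite{hsz} analyze the kernel-based method of lines and its step-size
condition for the one-dimensional heat equation. The symmetry of kernel
differentiation matrices with respect to the interpolation matrix underlies the
spectral results of Platte and Driscoll \cite{pd} and Hangelbroek et al.\
\cite{hrw}. Baxter and Brummelhuis \cite{bb} treat kernel schemes on lattices by
Fourier analysis. These works concern deterministic equations.

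The closest stochastic results known to us are for finite differences. Giles and
Reisinger \cite[Theorem 2.1]{gr} prove mean-square stability of an explicit
second-order Milstein scheme for a family of one-dimensional equations containing
\eqref{eq:model}. For that equation their condition is the parabolic one,
$\Delta t\le(\Delta x)^2/3$. Implicit schemes are studied by Reisinger \cite{rei}
and, for degenerate equations, by Hall \cite{hal}. Fractional exponents occur in
the step-size conditions of Deriaz \cite{der} for deterministic transport, where
they are determined by the time integrator. Tensor products are a standard tool
for mean-square stability; see Lang et al.\ \cite{lpt}. Hutzenthaler et al.\
\cite{hjk} showed that Euler approximations can have diverging moments although
they converge pathwise. There the cause is superlinear growth of the
coefficients, whereas \eqref{eq:model} is linear.

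Section \ref{sec:2} collects notation and assumptions. Section \ref{sec:3}
contains the mean-square results. Section \ref{sec:4} treats other moments and
implicit time stepping for \eqref{eq:model}.

\section{Preliminaries}\label{sec:2}

\subsection{Notation}

We write $\ii=\sqrt{-1}$ and $\jp{\xi}=(1+|\xi|^2)^{1/2}$, and $|\cdot|$ is the
Euclidean norm of a vector or matrix. The Fourier transform is
$\widehat f(\xi)=(2\pi)^{-d/2}\int f(x)e^{-\ii x\cdot\xi}dx$, and
$\|f\|_r=\|\jp{\cdot}^r\widehat f\|_{L^2}$ is the norm of $H^r=H^r(\R^d)$,
$r\in\R$. Positive constants $c,C$ may change from line to line. They may depend
on $T$, the kernel, the coefficients and the fixed parameters of a statement, but
not on the discretization parameter $h$. The relation $X\asymp Y$ means
$cY\le X\le CY$. We fix an even nonnegative $\zeta\in C_0^\infty(\R^d)$ that is
supported in $\{|x|<1/2\}$ and equals one near the origin.

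\subsection{Zakai equations}

\begin{assum}\label{as:eq}
The entries of $a,b,\beta,\gamma$ are smooth and bounded together with all their
derivatives. The matrix $a$ is symmetric, $\alpha:=a-\gamma\gamma^{\mathsf T}$ is
positive semidefinite, and $u_0\in H^r$ for all $r$.
\end{assum}

This is the setting of \cite{nak}. By \cite[Theorem 2.1]{ggk}, equation
\eqref{eq:zakai} then has a unique solution with $\E\sup_t\|u(t)\|_r^2<\infty$ for
all $r$. The equation holds in every $H^r$, and therefore
\begin{equation}\label{eq:time}
 \E\|u(t)-u(t')\|_r^2\le C(r,u_0)|t-t'|.
\end{equation}

\subsection{Kernel-based interpolation}

The following condition is in force throughout the paper.

\begin{assum}\label{as:ker}
The kernel $\Phi:\R^d\to\R$ is even, continuous and integrable, and
$\widehat\Phi(\xi)\asymp\jp{\xi}^{-2s}$ for some $s>d/2+2$.
\end{assum}

The Wendland kernel $\Phi_{d,\tau}(x)=\phi_{d,\tau}(|x|)$ has compact support and,
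for $\tau\ge2$, satisfies this with $s=\tau+(d+1)/2$; see
\cite[Theorem 10.35]{wen}. We say that $\Phi$ is \emph{of Mat\'ern type} if in
addition
\begin{equation}\label{eq:matern}
 \widehat\Phi(\xi)=c_\Phi\jp{\xi}^{-2s}+O(\jp{\xi}^{-2s-2}),\qquad c_\Phi>0.
\end{equation}
Apart from the Mat\'ern kernels, the compactly supported function
$\phi_{d+4,\tau}(|x|)$ on $\R^d$ has this property with $s=\tau+(d+1)/2$. This
follows from the expansion of Chernih and Hubbert stated in \cite[Theorem 1]{bffp}.

Put $K\mu=\Phi*\mu$. Then $K$ is an isomorphism of $H^{r-s}$ onto $H^{r+s}$ for
every $r$. The native inner product and norm are
\[
 (f,g)=(2\pi)^{-d/2}\int\frac{\widehat f\,\overline{\widehat g}}{\widehat\Phi}\,d\xi,
 \qquad \|f\|=(f,f)^{1/2}\asymp\|f\|_s.
\]
We have $(f,\Phi(\cdot-x))=f(x)$, each $\partial_i$ is skew-symmetric, and
$|(f,g)|\le C\|f\|_{s-1}\|g\|_{s+1}$.

For distinct points $\Gamma=\{x_1,\dots,x_N\}\subset(-R,R)^d$ let
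\[
 \Delta x=\sup_{x\in(-R,R)^d}\min_j|x-x_j|,\qquad q=\min_{j\ne l}|x_j-x_l|.
\]
Let $V$ be the real span of the functions $\Phi(\cdot-x_j)=K\delta_{x_j}$, and
$V_{\mathbb C}$ their complex span. Since $s>d/2+2$, we have $V\subset H^{s+2}$.
By the reproducing property, the operator $I$ of interpolation on $\Gamma$ is the
orthogonal projection onto $V$ for $(\cdot,\cdot)$.

\section{The mean-square amplification of the collocation method}\label{sec:3}

Let $\Delta t=T/n$, $t_i=i\Delta t$, $W_0(t)=t$ and
$\Delta W_k(t_i)=W_k(t_i)-W_k(t_{i-1})$. The method of \cite{nak} is
\[
 u^h(t_0,\cdot)=u_0,\qquad
 u^h(t_i,x)=u^h(t_{i-1},x)+\sum_{k=0}^mL_kI(u^h(t_{i-1},\cdot))(x)\,\Delta W_k(t_i).
\]
The interpolants $U_i=I(u^h(t_i,\cdot))$ agree with $u^h$ on $\Gamma$ and satisfy
\begin{equation}\label{eq:scheme}
 U_0=Iu_0,\qquad U_i=U_{i-1}+\sum_{k=0}^mIL_kU_{i-1}\,\Delta W_k(t_i).
\end{equation}
Write $U_i=S_iU_0$, and define the amplification factor
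\[
 G_h=\max_{0\le i\le n}\ \sup\{\E\|S_iv\|^2:v\in V,\ \|v\|=1\}.
\]
Its value is the same if $V$ is replaced by $V_{\mathbb C}$.

\begin{assum}\label{as:h}
The parameter $h$ runs through a sequence decreasing to zero, along which
$\Delta t\to0$, $\Delta x\to0$ and $R\to\infty$.
\end{assum}

We impose this from now on, and all estimates are meant for sufficiently small
$h$. In particular $R\ge1$, $\Delta t\le1$ and $q\le2\Delta x\le1$. The points are
\emph{quasi-uniform} if $\Delta x\le Cq$. Let $\omega_h$ be given by
\eqref{eq:omega}, and let $\bar\omega_h$ be the same expression with $q$ in place
of $\Delta x$. Setting
\[
 \Delta t^*=(\Delta x)^{4-4/s}|\log\Delta x|^{1-2/s},
\]
we have
\begin{equation}\label{eq:omega2}
 \omega_h=\frac1{(\Delta x)^2}\left(\frac{\Delta t}{(\Delta x)^2}\right)^{s/(s-2)}
 =\left(\frac{\Delta t}{\Delta t^*}\right)^{s/(s-2)}|\log\Delta x|.
\end{equation}

Our main result is the following lower bound.

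\begin{thm}\label{thm:lower}
Consider equation \eqref{eq:model}.
\begin{enumerate}[\rm (i)]
\item If $\Delta t\le(\Delta x)^2$, then $G_h\ge c\exp(c\omega_h)$, with $c$
independent of the points.
\item Suppose that $\Phi$ has compact support, that $q\ge(\Delta x)^M$ for some
fixed $M$, and that $\Delta t/\Delta t^*$ is unbounded. Then there is a
probability density $u_0\in C_0^\infty(\R^d)$, independent of $h$, such that
\[
 \limsup_{h\searrow0}\ \max_{i\le n}\ \max_{x\in\Gamma\cap[-2,2]^d}
 \E|u(t_i,x)-u^h(t_i,x)|^2=\infty.
\]
\end{enumerate}
\end{thm}

For the upper bound, put $\mathcal O_R=\R^d\setminus(-R,R)^d$ and
\[
 \eta(R)=\sup_{t\le T}\E\Bigl[\|K^{-1}u(t)\|^2_{L^2(\mathcal O_R)}
 +\sum_{k=0}^m\|K^{-1}L_ku(t)\|^2_{L^2(\mathcal O_R)}\Bigr].
\]
By \eqref{eq:time} and Dini's theorem, $\eta(R)\to0$ as $R\to\infty$.

\begin{thm}\label{thm:upper}
Let Assumption \ref{as:eq} hold. Suppose that $a,b,\beta,\gamma$ are constant or
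that $\Phi$ is of Mat\'ern type. Then $G_h\le C\exp(C\bar\omega_h)$, and for all
$i\le n$ and $x\in\R^d$,
\[
 \E\|u(t_i)-U_i\|^2+\E|u(t_i,x)-u^h(t_i,x)|^2
 \le C'\exp(C\bar\omega_h)\bigl(\Delta t+(\Delta x)^{2s-4}+\eta(R)\bigr).
\]
Of the two constants, only $C'$ depends on $u_0$.
\end{thm}

\begin{cor}\label{cor}
Consider \eqref{eq:model} with a compactly supported kernel, for example
$\Phi_{d,\tau}$ with $\tau\ge2$, and quasi-uniform points.
\begin{enumerate}[\rm (i)]
\item $G_h$ is bounded if and only if $\Delta t=O((\Delta x)^{4-4/s})$.
\item Suppose that $R\ge(\Delta x)^{-\epsilon}$ for some $\epsilon>0$. There is
$c_0>0$ such that, if $\Delta t\le c_0\Delta t^*$, then
$\max_i\sup_x\E|u(t_i,x)-u^h(t_i,x)|^2\to0$ for every $u_0\in C_0^\infty(\R^d)$.
If $\Delta t/\Delta t^*$ is unbounded, this error is unbounded for some
probability density in $C_0^\infty(\R^d)$.
\end{enumerate}
\end{cor}

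\begin{rem}
The computations in \cite[Section 4]{nak} use $\phi_{1,4}$ and $N$ equally spaced
points with $R=N^{5/6}/5$, so that $s=5$ and $\Delta x\asymp N^{-1/6}$. If this
discretization is applied to \eqref{eq:model}, the critical number of time steps
is of order $N^{8/15}(\log N)^{-3/5}$. We do not assert Theorem \ref{thm:upper}
for variable coefficients with the kernel $\Phi_{d,\tau}$ itself, nor that the
consistency exponent $2s-4$ is optimal.
\end{rem}

\subsection{The lower bound}

We first construct an approximation operator that needs no separation of the
points. The construction follows DeVore and Ron \cite{dr} and uses the norming
sets of Jetter et al.\ \cite{jsw}.

\begin{lem}\label{lem:J}
There is a bounded linear map $J:H^{2s}\to V$ such that, for $f=Kg$ with
$g\in L^2(\R^d)$,
\[
 \|f-Jf\|_{s+l}\le C(\Delta x)^{s-l}\|g\|_0+C\|g\|_{L^2(\mathcal O_R)},\qquad l=0,1,2.
\]
If $Jf=\sum_jc_j\Phi(\cdot-x_j)$, then $\sum_j|c_j|\le C\|g\|_{L^1}$, and $c_j=0$
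when $x_j$ has distance more than $C\Delta x$ from the support of $g$.
\end{lem}

\begin{proof}
Divide $(-R,R)^d$ into congruent open cubes $Q$ of side
$\ell\in[L\Delta x,2L\Delta x]$, where $L\ge4$ is a constant. Each point of $Q$ is
within $(1+2\sqrt d)\Delta x$ of $\Gamma\cap Q$. Let $\Pi$ be the space of
polynomials of degree at most $\lceil s\rceil$. Since
$\sup_Q|\nabla P|\le C\ell^{-1}\sup_Q|P|$ for $P\in\Pi$, we can fix $L$ so that
$\sup_Q|P|\le2\max_{\Gamma\cap Q}|P|$.

Let $\{P_\nu\}$ be an $L^2(Q)$-orthonormal basis of $\Pi$. The Hahn--Banach theorem
gives measures $\mu_\nu$ on $\Gamma\cap Q$, of total variation at most
$2\|P_\nu\|_{L^1(Q)}$, with $\int P\,d\mu_\nu=\int_QPP_\nu$ for $P\in\Pi$. The
measure $\mu_Q=\sum_\nu(\int_QgP_\nu)\mu_\nu$ satisfies $\int P\,d\mu_Q=\int_QPg$
and has total variation at most $C\|g\|_{L^1(Q)}$. Put $\mu=\sum_Q\mu_Q$ and
$Jf=K\mu$. The assertions about $c_j$ follow.

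Let $r=s-l>d/2$. The Bramble--Hilbert lemma (see \cite{ds} for fractional $r$),
Sobolev embedding and scaling give
$\inf_{P\in\Pi}\sup_Q|\varphi-P|\le C\ell^{r-d/2}|\varphi|_{H^r(Q)}$, with the
Sobolev--Slobodeckij seminorm on the right. Hence, for $\varphi\in H^r$,
\[
 \Bigl|\int_{(-R,R)^d}g\varphi-\int\varphi\,d\mu\Bigr|
 \le C\ell^r\sum_Q\|g\|_{L^2(Q)}|\varphi|_{H^r(Q)}\le C\ell^r\|g\|_0\|\varphi\|_r.
\]
Thus $\|g-\mu\|_{-r}\le C(\Delta x)^r\|g\|_0+\|g\|_{L^2(\mathcal O_R)}$, and we apply $K$.
\end{proof}

Next we show that $V_{\mathbb C}$ contains approximate eigenfunctions of $\partial_1$.

\begin{lem}\label{lem:packet}
There are $\lambda_0,\epsilon_0>0$ such that for
$\lambda_0\le\lambda\le\epsilon_0/\Delta x$ there exists
$v=\sum_jc_j\Phi(\cdot-x_j)\in V_{\mathbb C}$ with the following properties. We
have $\|v\|=1$, $\sum_j|c_j|\le C\lambda^s$, and $c_j=0$ unless $x_j\in[-2,2]^d$.
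The real numbers $m_1,m_2$ defined by $(\partial_1v,v)=\ii m_1$ and
$\|\partial_1v\|^2=m_2$ satisfy
\[
 \lambda^2/4\le m_2\le4\lambda^2,\qquad
 0\le m_2-m_1^2\le C\bigl(1+(\Delta x)^{2s-2}\lambda^{2s}\bigr).
\]
\end{lem}

\begin{proof}
Fix a nonzero $\chi\in C_0^\infty((-1,1)^d)$ and put
$f=K(\lambda^se^{\ii\lambda\ee\cdot x}\chi)$ for $\lambda\ge1$. By Peetre's inequality,
\[
 \|f\|^2\asymp\lambda^{2s}\int\jp{\xi+\lambda\ee}^{-2s}|\widehat\chi(\xi)|^2d\xi\asymp1.
\]
The same calculation with $\partial_1\chi$ gives
$\|\partial_1f-\ii\lambda f\|\le C$. Lemma \ref{lem:J}, applied to real and
imaginary parts, yields $\|f-Jf\|\le C(\lambda\Delta x)^s$ and
$\|f-Jf\|_{s+1}\le C(\Delta x)^{s-1}\lambda^s$. For small $\epsilon_0$ we
therefore have $\|Jf\|\asymp1$. The function $v=Jf/\|Jf\|$ has the required
coefficients, and
\[
 \|\partial_1v-\ii\lambda v\|\le C\bigl(1+(\Delta x)^{s-1}\lambda^s\bigr).
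\]
The right-hand side is at most $\lambda/2$ if $\lambda_0$ is large and $\epsilon_0$
is small, which gives the bounds on $m_2$. Finally,
$m_2-m_1^2=\min_{z\in\mathbb C}\|\partial_1v-zv\|^2$.
\end{proof}

The iterates of $v$ need not stay close to multiples of $v$. The next lemma shows
that growth in one step nevertheless persists.

\begin{lem}\label{lem:tensor}
Let $M(z)=M_0+zM_1$ act on a finite-dimensional complex Hilbert space, with $M_0$
self-adjoint and $M_1$ skew-adjoint. Let $Z_1,Z_2,\dots$ be independent,
identically distributed, centered real Gaussian variables. If $v$ is a unit
vector and $i,p$ are positive even integers, then
\[
 \E|(M(Z_i)\cdots M(Z_1)v,v)|^p\ge\bigl(\E|(M(Z_1)v,v)|^p\bigr)^i.
\]
\end{lem}

\begin{proof}
In an orthonormal basis, set
\[
 \mathcal T=\E\bigl[M(Z_1)^{\otimes p/2}\otimes\overline{M(Z_1)}^{\otimes p/2}\bigr],
 \qquad w=v^{\otimes p/2}\otimes\bar v^{\otimes p/2}.
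\]
Since $M(z)^*=M(-z)$ and the law of $Z_1$ is symmetric, $\mathcal T$ is
self-adjoint. By independence, the assertion reads
$(\mathcal T^iw,w)\ge(\mathcal Tw,w)^i$. This is Jensen's inequality for the
spectral measure of the unit vector $w$.
\end{proof}

We call positive numbers $X_h$ \emph{superpolynomial} if
$(\Delta x)^rX_h\to\infty$ for every $r$. The following lemma uses only that
$U_i=S_iIu_0$ with real linear operators $S_i$ having finite moments, so it will
also apply in Section \ref{sec:4}.

\begin{lem}\label{lem:density}
Consider \eqref{eq:model}, and let $p\ge1$ and $q\ge(\Delta x)^M$. Suppose that
along a subsequence there are $v_h\in V_{\mathbb C}$, $i_h\le n$ and
$y_h\in\Gamma$ such that $\E|(S_{i_h}v_h)(y_h)|^p$ is superpolynomial. Suppose
also that the values $v_h|_\Gamma$ are uniformly bounded and vanish outside a
fixed ball. Then $\E|u(t_{i_h},y_h)-U_{i_h}(y_h)|^p$ is unbounded for some
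probability density $u_0\in C_0^\infty(\R^d)$.
\end{lem}

\begin{proof}
Taking real or imaginary parts, we may assume that $v_h$ is real. The functions
$f_h=\sum_jv_h(x_j)\zeta((\cdot-x_j)/q)$ are supported in a fixed closed ball $B$.
They satisfy $If_h=v_h$ and $\|f_h\|_{C^r}\le C_r(\Delta x)^{-Mr}$ for every $r$.
Consider the continuous linear maps $f\mapsto(S_{i_h}If)(y_h)\in L^p(\Omega)$ on
the Fr\'echet space of smooth functions supported in $B$. Their values at $f_h$
show that they are not equicontinuous. By the Banach--Steinhaus theorem they are
unbounded at some $f$.

Choose $g\in C_0^\infty(\R^d)$ with $g\ge|f|$. The maps are unbounded at one of
the nonnegative functions $f+g$ and $g$, and we normalize that function to obtain
$u_0$. The exact solution is bounded by $\sup u_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
On $V_{\mathbb C}$, the operator $D_1=I\partial_1$ is skew-adjoint and
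$D_2=I\partial_1^2$ is self-adjoint. One step of \eqref{eq:scheme} is
$M(\Delta W)$, where $M(z)=1+\frac{\Delta t}2D_2+zD_1$. For $v$ as in Lemma
\ref{lem:packet},
\[
 \rho:=\E|(M(\Delta W)v,v)|^2=\E\Bigl|1-\frac{\Delta t}2m_2+\ii m_1\Delta W\Bigr|^2
 =1-\Delta t(m_2-m_1^2)+\frac{(\Delta t)^2}4m_2^2.
\]
Put $\theta=\Delta t/(\Delta x)^2$ and choose
\[
 \lambda=\epsilon(\Delta x)^{-1}\min\{\theta,1\}^{1/(2s-4)},\qquad w=\Delta t\,\lambda^4.
\]
Then $(\Delta x)^{2s-2}\lambda^{2s}\le\epsilon^{2s-4}w$. If
$\epsilon\le\epsilon_0$ and $\lambda\ge\lambda_0$, it follows that
\[
 \rho\ge1+\Delta t\bigl(w/64-C\epsilon^{2s-4}w-C\bigr).
\]
Fix $\epsilon$ small. Since $\lambda^4\ge w$, there is a constant $w_0$ such that
$w\ge w_0$ implies both $\lambda\ge\lambda_0$ and $\rho\ge1+cw\Delta t$. Let $i$ be
the even member of $\{n-1,n\}$. Lemma \ref{lem:tensor} gives
\begin{equation}\label{eq:growth}
 G_h\ge X_h:=\E|(S_iv,v)|^2\ge(1+cw\Delta t)^{n/2}\qquad\text{if }w\ge w_0.
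\end{equation}

If $\theta\le1$, then $w=\epsilon^4\omega_h$ and $w\Delta t\le1$. Thus
$X_h\ge\exp(c\omega_h)$ when $w\ge w_0$. When $w<w_0$, the number $\omega_h$ is
bounded and we use $G_h\ge1$. This proves (i).

For (ii), pass to a subsequence on which $\Delta t/\Delta t^*\to\infty$. We claim
that $X_h$ is superpolynomial. For $\theta\le1$ this follows from
\eqref{eq:omega2} and the preceding paragraph. For $\theta>1$ we have
$w\ge\epsilon^4(\Delta x)^{-2}\ge w_0$, and \eqref{eq:growth} gives
$\log X_h\ge\frac n2\log(1+c\theta^2)$. This is at least $c/\Delta x$ if
$\Delta t\le\Delta x$, and at least $\frac n2|\log\Delta x|$ if
$\Delta t>\Delta x$. As $n\to\infty$, the claim follows.

Now $(S_iv,v)=\sum_j\bar c_j(S_iv)(x_j)$ and $\sum_j|c_j|\le C(\Delta x)^{-s}$. By
Minkowski's inequality, $\E|(S_iv)(y_h)|^2$ is superpolynomial for some
$y_h\in\Gamma\cap[-2,2]^d$. Moreover, $|v|\le\Phi(0)^{1/2}$, and $v$ vanishes
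outside a fixed ball because $\Phi$ has compact support. Lemma \ref{lem:density}
completes the proof.
\end{proof}

\begin{rem}
The number $\kappa_h$ in \eqref{eq:nak} is at least twice the maximal absolute row
sum of the nodal matrix of $IL_0$. For \eqref{eq:model} it therefore dominates the
spectral radius of $D_2$. Lemma \ref{lem:packet} with
$\lambda=\epsilon_0/\Delta x$ shows that $\kappa_h\ge c(\Delta x)^{-2}$. Hence, for
this equation, \eqref{eq:nak} tends to infinity for every choice of points and
time steps.
\end{rem}

\subsection{The upper bound}

We start with estimates for point masses. The first is a version, with
derivatives, of the familiar lower bound for the smallest eigenvalue of an
interpolation matrix \cite[Chapter 12]{wen}.

\begin{lem}\label{lem:masses}
Let $\mu=\sum_jc_j\delta_{x_j}$ with $c_j\in\R$. For $p_j\in\R^d$ and $1\le\lambda\le1/q$,
\begin{align}
 \Bigl\|\mu+\sum_jp_j\cdot\nabla\delta_{x_j}\Bigr\|_{-s}^2
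 &\ge cq^{2s-d}\sum_j\bigl(c_j^2+q^{-2}|p_j|^2\bigr),\label{eq:dipole}\\
 \|\mu\|_{2-s}^2&\le C\lambda^4\|\mu\|_{-s}^2+C\lambda^{4-2s}q^{-d}\sum_jc_j^2.\label{eq:sieve}
\end{align}
Moreover,
\begin{equation}\label{eq:inverse}
 \|v\|_{s+l}\le Cq^{-l}\|v\|,\qquad v\in V,\ l=1,2.
\end{equation}
\end{lem}

\begin{proof}
Let $\Sigma$ be the sum on the right of \eqref{eq:dipole}, and put
\[
 g(x)=\sum_j\zeta((x-x_j)/q)\bigl(c_j-q^{-2}p_j\cdot(x-x_j)\bigr).
\]
The summands have disjoint supports, so $\|g\|_r^2\le Cq^{d-2r}\Sigma$ for integers
$r\ge0$. By H\"older's inequality this also holds for $r=s$. The distribution in
\eqref{eq:dipole} takes the value $\Sigma$ on $g$, and \eqref{eq:dipole} follows by duality.

For $r\ge1/q$, apply Plancherel's theorem to $\sum_jc_j\zeta(r(\cdot-x_j))$. Since
$\widehat\zeta\ge c$ on the unit ball, we get
$\int_{|\xi|\le r}|\widehat\mu|^2\le Cr^d\sum_jc_j^2$. Taking $r=2^{\nu+1}/q$, we see
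that the shell $2^\nu\lambda<|\xi|\le2^{\nu+1}\lambda$ contributes at most
$C(2^\nu\lambda)^{4-2s}2^{\nu d}q^{-d}\sum_jc_j^2$ to $\|\mu\|^2_{2-s}$. These terms
are summable over $\nu\ge0$ because $2s-4>d$. The ball $|\xi|\le\lambda$ contributes
at most $C\lambda^4\|\mu\|_{-s}^2$, which proves \eqref{eq:sieve}.

The choice $\lambda=1/q$, together with \eqref{eq:dipole}, gives
\eqref{eq:inverse} for $l=2$. The case $l=1$ follows by interpolation.
\end{proof}

The next lemma contains the energy inequality of Krylov and Rozovskii for
degenerate equations (see \cite[Chapter 4]{roz}). We need it in the native norm
itself, not in an equivalent one, and so we give a proof. Put
$N_lf=\sum_i\partial_i(\alpha_{il}f)$ for $l=1,\dots,d$.

\begin{lem}\label{lem:energy}
Under the hypotheses of Theorem \ref{thm:upper}, for real $f\in H^{s+2}$,
\begin{equation}\label{eq:energy}
 2(L_0f,f)+\sum_{k=1}^m\|L_kf\|^2+c\sum_{l=1}^d\|N_lf\|^2\le C\|f\|^2.
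\end{equation}
If $\varphi$ is an entry of $a$, $\gamma$ or $\alpha$, then
\begin{equation}\label{eq:comm}
 \|\varphi K\mu-K(\varphi\mu)\|_{s+1+l}\le C\|\mu\|_{l-s},\qquad l=0,1.
\end{equation}
\end{lem}

\begin{proof}
Since $\alpha$ is bounded, $\alpha-c\alpha^2$ is positive semidefinite for small
$c$. Adjoining the operators $\sqrt c\,N_l$ to $L_1,\dots,L_m$ thus preserves the
hypotheses. It is therefore enough to prove \eqref{eq:energy} without the terms
$N_lf$, and by density we may take $f$ in the Schwartz class. Write
\[
 2L_0=\sum_{k\ge1}L_k^2+E+Y,\qquad E=\nabla\cdot\alpha\nabla,
\]
where $Y$ is a first-order differential operator with real coefficients.

For constant coefficients, the skew-symmetry of the derivatives gives
$(L_k^2f,f)+\|L_kf\|^2=2\beta_k^2\|f\|^2$, $(Ef,f)\le0$ and $(Yf,f)\le C\|f\|^2$.
The left-hand side of \eqref{eq:comm} is then zero.

Now assume \eqref{eq:matern}, and let $\Lambda$ be the Fourier multiplier
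$\jp{\xi}^s$. We use the calculus of operators with symbols in $S^r_{1,0}$
\cite[Section 18.1]{hor}. Such an operator maps $H^{t+r}$ boundedly into $H^t$.
Adjoints preserve the order, products add orders, and a commutator has order one
less than the product. The operator $K$ is a multiple of $\Lambda^{-2}$ plus an
operator that maps each $H^t$ into $H^{t+2s+2}$. This gives \eqref{eq:comm}.

Replacing $(\cdot,\cdot)$ by a suitable positive multiple of
$(\Lambda\,\cdot,\Lambda\,\cdot)_{L^2}$ changes the expression to be estimated by
at most
\[
 C\|L_0f\|_{s-2}\|f\|_s+C\sum_k\|L_kf\|_{s-1}^2\le C\|f\|^2.
\]
Put $g=\Lambda f$, write $\tilde X=\Lambda X\Lambda^{-1}$ for an operator $X$, and
take adjoints in $L^2$. The operators $B_k=\tilde L_k+\tilde L_k^*$ and
$\tilde Y+\tilde Y^*$ have order zero. Thus $(\tilde Yg,g)_{L^2}\le C\|g\|_0^2$ and
\[
 (\tilde L_k^2g,g)_{L^2}+\|\tilde L_kg\|_0^2=(\tilde L_kg,B_kg)_{L^2}
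 =\tfrac12\bigl(([B_k,\tilde L_k]+B_k^2)g,g\bigr)_{L^2}\le C\|g\|_0^2.
\]
Finally, $(Eg,g)_{L^2}\le0$, and
$\tilde E+\tilde E^*-2E=\Lambda^{-1}[\Lambda,[\Lambda,E]]\Lambda^{-1}$ has order
zero. Hence $(\tilde Eg,g)_{L^2}\le C\|g\|_0^2$ as well.
\end{proof}

We now balance the energy created by the time step against the energy removed by
interpolation.

\begin{lem}\label{lem:discrete}
Under the hypotheses of Theorem \ref{thm:upper}, for $v\in V$,
\[
 2(L_0v,v)+\sum_{k=1}^m\Bigl(\|IL_kv\|^2+\tfrac12\|(1-I)L_kv\|^2\Bigr)+\Delta t\|L_0v\|^2
 \le C(1+\bar\omega_h)\|v\|^2.
\]
\end{lem}

\begin{proof}
Write $v=K\mu$ with $\mu=\sum_jc_j\delta_{x_j}$, and set
\[
 \mathcal D=q^{2s-2-d}\sum_j|a(x_j)|^2c_j^2.
\]
Let $\gamma_k$ be the $k$-th column of $\gamma$. By \eqref{eq:comm}, the function
$L_kv$ differs from $K\sum_jc_j\gamma_k(x_j)\cdot\nabla\delta_{x_j}$ by at most
$C\|v\|$ in the native norm. Inequality \eqref{eq:dipole} bounds the distance of
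the latter function from $V$ from below. Therefore
\[
 \|(1-I)L_kv\|^2\ge cq^{2s-2-d}\sum_j|\gamma_k(x_j)|^2c_j^2-C\|v\|^2.
\]
The same bound holds for $\|N_lv\|^2$, with the $l$-th column of $\alpha$ in place
of $\gamma_k$. We have $|a|^2\le C(|\alpha|^2+|\gamma|^2)$ and
$\|IL_kv\|^2=\|L_kv\|^2-\|(1-I)L_kv\|^2$. Thus \eqref{eq:energy} yields
\begin{equation}\label{eq:diss}
 2(L_0v,v)+\sum_{k=1}^m\Bigl(\|IL_kv\|^2+\tfrac12\|(1-I)L_kv\|^2\Bigr)
 \le C\|v\|^2-c_1\mathcal D.
\end{equation}

By \eqref{eq:comm} with $l=1$, the function $L_0v$ differs from
$\frac12\sum_{i,j}\partial_i\partial_jK(a_{ij}\mu)$ by at most $C\|v\|_{s+1}$. Apply
\eqref{eq:sieve} to $a_{ij}\mu$, and use \eqref{eq:inverse} and
$\|a_{ij}\mu\|_{-s}\le C\|v\|$. For $1\le\lambda\le1/q$ we obtain
\begin{equation}\label{eq:L0}
 \|L_0v\|^2\le C(\lambda^4+q^{-2})\|v\|^2+C_1\lambda^{4-2s}q^{2-2s}\mathcal D.
\end{equation}
Put $\theta=\Delta t/q^2$, so that $\bar\omega_h=q^{-2}\theta^{s/(s-2)}$. Fix $L\ge1$
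with $C_1L^{4-2s}\le c_1$.

If $\theta\le L^{4-2s}$, then $\lambda=\max\{1,Lq^{-1}\theta^{1/(2s-4)}\}$ is
admissible in \eqref{eq:L0}. It satisfies
$\Delta t\,\lambda^{4-2s}q^{2-2s}\le L^{4-2s}$ and
$\Delta t\,\lambda^4\le1+L^4\bar\omega_h$. Hence
\[
 \Delta t\|L_0v\|^2\le C(1+\bar\omega_h)\|v\|^2+c_1\mathcal D.
\]
If $\theta>L^{4-2s}$, then \eqref{eq:inverse} gives
$\Delta t\|L_0v\|^2\le Cq^{-2}\theta\|v\|^2\le C\bar\omega_h\|v\|^2$. In either
case, adding \eqref{eq:diss} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $v\in V$ we have
\[
 \E\|S_1v\|^2=\|v\|^2+\Delta t\Bigl(2(L_0v,v)+\sum_{k=1}^m\|IL_kv\|^2+\Delta t\|IL_0v\|^2\Bigr).
\]
Lemma \ref{lem:discrete} and the independence of the increments give the bound on $G_h$.

Put $\varepsilon=\Delta t+(\Delta x)^{2s-4}+\eta(R)$ and $e_i=U_i-Ju(t_i)\in V$.
Since $e_0=I(u_0-Ju_0)$, Lemma \ref{lem:J} gives $\|e_0\|^2\le C'\varepsilon$. Also,
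\[
 e_{i+1}=e_i+\sum_{k=0}^m\int_{t_i}^{t_{i+1}}I(L_ke_i+r_k(t))\,dW_k(t),
 \qquad r_k(t)=L_kJu(t_i)-JL_ku(t).
\]
We decompose
\[
 r_k(t)=L_k(J-1)u(t_i)+L_k(u(t_i)-u(t))+(1-J)L_ku(t).
\]
Lemma \ref{lem:J} and \eqref{eq:time} then show that
$\E\|r_0(t)\|^2+\sum_{k\ge1}\E\|r_k(t)\|_{s+1}^2\le C'\varepsilon$.

Write $e_{i+1}=F+Y+X$, where $F=e_i+\Delta t\,IL_0e_i$,
$X=\int_{t_i}^{t_{i+1}}Ir_0\,dt$, and $Y$ is the sum of the stochastic integrals.
Then $\E(F,Y)=0$ and $\E\|X\|^2\le C'(\Delta t)^2\varepsilon$, so that
\[
 \E\|e_{i+1}\|^2\le(1+\Delta t)\bigl(\E\|F\|^2+\E\|Y\|^2\bigr)+C'\Delta t\,\varepsilon.
\]
For $k\ge1$, the inequality $|(L_ke_i,r_k)|\le C\|e_i\|\|r_k\|_{s+1}$ gives
\begin{align*}
 \|I(L_ke_i+r_k)\|^2
 &=\|IL_ke_i\|^2+2(L_ke_i,r_k)-2((1-I)L_ke_i,r_k)+\|Ir_k\|^2\\
 &\le\|IL_ke_i\|^2+\tfrac12\|(1-I)L_ke_i\|^2+C\|e_i\|^2+C\|r_k\|_{s+1}^2.
\end{align*}
By It\^o's isometry and Lemma \ref{lem:discrete},
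\[
 \E\|e_{i+1}\|^2\le\bigl(1+C(1+\bar\omega_h)\Delta t\bigr)\E\|e_i\|^2+C'\Delta t\,\varepsilon.
\]
Iterating this inequality and using Lemma \ref{lem:J} once more, we obtain the
estimate of $\E\|u(t_i)-U_i\|^2$.

Finally,
\[
 u^h(t_i,x)-u(t_i,x)=\sum_{l<i}\sum_{k=0}^m\int_{t_l}^{t_{l+1}}L_k(U_l-u(t))(x)\,dW_k(t),
\]
and $|L_kf(x)|\le C\|f\|$ because $s>d/2+2$. The pointwise estimate follows from
the preceding one and \eqref{eq:time}, by the Cauchy--Schwarz inequality for $k=0$
and It\^o's isometry for $k\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Quasi-uniformity gives $\bar\omega_h\asymp\omega_h$, so the sufficiency in (i)
follows from Theorem \ref{thm:upper}. Conversely, let $\omega_h\to\infty$ along a
subsequence. If $\Delta t\le(\Delta x)^2$ infinitely often along it, Theorem
\ref{thm:lower}(i) applies. Otherwise $\Delta t/\Delta t^*$ is unbounded, and we use
Theorem \ref{thm:lower}(ii) together with $\E|U_i(x)|^2\le CG_h\|u_0\|^2$.

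For (ii), all derivatives of $\widehat\Phi$ are bounded, so $K^{-1}$ preserves the
Schwartz class. Since $u(t)=u_0(\cdot+W(t)\ee)$, the function $\eta(R)$ decays
faster than every power of $R$. If $\Delta t\le c_0\Delta t^*$, it follows that
$\Delta t+(\Delta x)^{2s-4}+\eta(R)=O(\Delta x)$. By \eqref{eq:omega2}, we have
$\exp(C\bar\omega_h)\le(\Delta x)^{-1/2}$ when $c_0$ is small. Theorem
\ref{thm:upper} gives convergence. The last assertion is Theorem \ref{thm:lower}(ii).
\end{proof}

\section{Other moments and implicit time stepping}\label{sec:4}

In this section the equation is \eqref{eq:model} and $\Phi$ has compact support.
For a fixed $\vartheta\in[0,1]$, let $U_0=Iu_0$ and
\begin{equation}\label{eq:theta}
 U_i=U_{i-1}+\frac{\Delta t}2D_2\bigl((1-\vartheta)U_{i-1}+\vartheta U_i\bigr)
 +D_1U_{i-1}\Delta W(t_i).
\end{equation}
This is uniquely solvable because $D_2\le0$, and we again write $U_i=S_iU_0$. For
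$\vartheta=0$ it is \eqref{eq:scheme}. For $\vartheta=1$, taking norms in
$(1-\frac{\Delta t}2D_2)U_i=(1+\Delta W(t_i)D_1)U_{i-1}$ shows that
$\E[\|U_i\|^2+\Delta t\|\partial_1U_i\|^2]$ is nonincreasing for every step size.
Nevertheless, the restriction on $\Delta t$ returns for higher moments. Put
\[
 p_*=\tfrac32+\vartheta,\qquad
 \mathcal E_{h,p}=\max_{i\le n}\max_{x\in\Gamma}\E|u(t_i,x)-U_i(x)|^p.
\]

\begin{thm}\label{thm:even}
Suppose that $q\ge(\Delta x)^M$ and $N\le(\Delta x)^{-M}$ for some fixed $M$, and
that $\Delta t\asymp(\Delta x)^\sigma$ with $0<\sigma<4-4/s$. If $p>p_*$ is an even
integer, then $\mathcal E_{h,p}$ is unbounded for some probability density
$u_0\in C_0^\infty(\R^d)$. In particular, this holds for $p=4$ and every $\vartheta$.
\end{thm}

On large uniform grids, $p_*$ is the exact threshold among real exponents.

\begin{thm}\label{thm:grid}
Let $\Gamma=h\Z^d\cap(-R,R)^d$ with $R\ge h^{-2s-10}$, and let
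$\Delta t\asymp h^\sigma$ with $2<\sigma<4-4/s$.
\begin{enumerate}[\rm (i)]
\item If $1\le p<p_*$, then $\mathcal E_{h,p}\to0$ for every $u_0\in C_0^\infty(\R^d)$.
\item If $p>p_*$, then $\mathcal E_{h,p}$ is unbounded for some probability density
$u_0\in C_0^\infty(\R^d)$.
\end{enumerate}
\end{thm}

On these grids, then, the explicit method converges in probability at the
collocation points even for densities whose mean-square error is unbounded. Both
proofs use one scalar calculation.

\begin{lem}\label{lem:scalar}
Fix $p\ge1$. Let $m_1,m_2$ be real with $m_1^2\le m_2$ and $y:=\Delta t\,m_2\le1$, and put
\begin{equation}\label{eq:g}
 g(z)=\frac{1-(1-\vartheta)y/2+\ii m_1z}{1+\vartheta y/2}.
\end{equation}
Then
\[
 \E|g(\Delta W)|^p=1+\frac p4(p-p_*)y^2+O(y^3)-\Theta,\qquad
 0\le\Theta\le C\Delta t(m_2-m_1^2).
\]
\end{lem}

\begin{proof}
Write $\Delta W=\sqrt{\Delta t}\,Z$, and note that $1/9\le|g|^2\le1+Z^2$. If
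$m_1^2=m_2$, then $|g|^2=1+X$ with
\[
 X=\frac{y(Z^2-1)+(1-2\vartheta)y^2/4}{(1+\vartheta y/2)^2}.
\]
We have $\E X=(1-2\vartheta)y^2/4+O(y^3)$ and $\E X^2=2y^2+O(y^3)$. Taylor's formula gives
\[
 \E(1+X)^{p/2}=1+\frac p2\E X+\frac{p(p-2)}8\E X^2+O(y^3)
 =1+\frac p8(2p-3-2\vartheta)y^2+O(y^3).
\]
In general, $|g|^2$ is smaller than $1+X$ by an amount between $0$ and
$\Delta t(m_2-m_1^2)Z^2$. The mean value theorem gives the bounds on $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}]
Equip $V_{\mathbb C}$ with the inner product
$(f,f')_\vartheta=((1-\frac{\vartheta\Delta t}2D_2)f,f')$. The one-step operator
$M(z)$ of \eqref{eq:theta} satisfies
\[
 (M(z)f,f')_\vartheta=\bigl((1+\tfrac{(1-\vartheta)\Delta t}2D_2+zD_1)f,f'\bigr),
\]
so Lemma \ref{lem:tensor} applies with this inner product. Choose
$0<\epsilon<\sigma/4$ with $\sigma/4+\epsilon<1-1/s$, and take $v$ from Lemma
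\ref{lem:packet} with $\lambda=(\Delta t)^{-1/4}(\Delta x)^{-\epsilon}$. Then
$(M(z)v,v)_\vartheta/(v,v)_\vartheta$ equals \eqref{eq:g}, and
\[
 m_2-m_1^2\le C,\qquad y^2\asymp\Delta t(\Delta x)^{-4\epsilon}\to0.
\]
For the even $i\in\{n-1,n\}$, Lemmas \ref{lem:scalar} and \ref{lem:tensor} give
$\E|(S_iv,v)_\vartheta|^p\ge\exp(c(\Delta x)^{-4\epsilon})$. By
\eqref{eq:inverse}, $\E\|S_iv\|^p$ is superpolynomial.

For $f=\sum_jc_j\Phi(\cdot-x_j)$, the identity $\|f\|^2=\sum_j\bar c_jf(x_j)$ and
\eqref{eq:dipole} give $\|f\|\le Cq^{d/2-s}\sum_j|f(x_j)|$. Hence
$\E|(S_iv)(y_h)|^p$ is superpolynomial for some $y_h\in\Gamma$, and Lemma
\ref{lem:density} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
\emph{Step 1: comparison with the full lattice.}
Let $A,A',A''$ be the matrices with entries $\Phi(x-x')$, $\partial_1\Phi(x-x')$,
$\partial_1^2\Phi(x-x')$, indexed either by $\Gamma$ or by $h\Z^d$. Put
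$H=A-\frac{\vartheta\Delta t}2A''$. On nodal values, one step of \eqref{eq:theta} is
\begin{equation}\label{eq:nodal}
 AH^{-1}\bigl(H+\tfrac{\Delta t}2A''+\Delta W\,A'\bigr)A^{-1},
\end{equation}
and we use the same formula on $h\Z^d$. The matrices $A,A',A'',H$ connect only
points at bounded distance, and their norms on $\ell^2$ are at most
$b_h:=Ch^{-d}$. By \eqref{eq:dipole}, $H\ge A\ge ch^{2s-d}$.

For $F=A,H$, replace $F^{-1}$ in \eqref{eq:nodal} by
\[
 b_h^{-1}\sum_{\nu=0}^L(1-F/b_h)^\nu,\qquad L=\lceil h^{-2s-5}\rceil.
\]
This sum has norm at most $\|F^{-1}\|$. Since $\|1-F/b_h\|\le1-ch^{2s}$, it differs
from $F^{-1}$ by at most $h^{-C}\exp(-ch^{-5})$. We call the result the truncated
scheme. We have $n\le h^{-4}$. By telescoping and independence, for $i\le n$ the
operator norm of the difference between the original and truncated $i$-step
operators is bounded in $L^p(\Omega)$ by
\begin{equation}\label{eq:trunc}
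 nh^{-Cn}\exp(-ch^{-5})\le e^{-1/h}.
\end{equation}
In $n$ steps the truncated scheme enlarges supports by at most
$CLn\le Ch^{-2s-9}$. For data supported in a fixed ball, the truncated schemes on
$\Gamma$ and on $h\Z^d$ therefore coincide. If the data are also bounded, the
original schemes differ at each point of $\Gamma$ by $O(h^{-d/2}e^{-1/h})$ in
$L^p(\Omega)$.

\emph{Step 2: the symbol.}
By Poisson summation, the operator \eqref{eq:nodal} on $h\Z^d$ has the continuous
periodic symbol $g(\xi,\Delta W)$ given by \eqref{eq:g} with
\[
 m_l(\xi)=\frac{\sum_{k\in\Z^d}(\ee\cdot(\xi+2\pi k/h))^l\,\widehat\Phi(\xi+2\pi k/h)}
 {\sum_{k\in\Z^d}\widehat\Phi(\xi+2\pi k/h)},\qquad l=1,2.
\]
These are the first two moments of a probability measure. For
$\xi\in[-\pi/h,\pi/h]^d$, the weight of an index $k\ne0$ is at most
$C\jp{\xi}^{2s}(h/|k|)^{2s}$. The second moment about $\xi_1=\ee\cdot\xi$ thus satisfies
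\begin{equation}\label{eq:moments}
 (m_2-m_1^2)+(m_1-\xi_1)^2\le Ch^{2s-2}\jp{\xi}^{2s}.
\end{equation}
In particular $m_2\le Ch^{-2}$. Since $\sigma>2$, we have $y\to0$ uniformly in $\xi\in\R^d$.

\emph{Step 3: proof of} (i).
Put $P_i(\xi)=\prod_{l=1}^ig(\xi,\Delta W(t_l))$. Lemma \ref{lem:scalar} gives
$\E|P_i(\xi)|^p\le1$ for all $\xi$ when $h$ is small. By Fourier inversion and
Minkowski's inequality, the $L^p(\Omega)$ error of the lattice scheme at any node is at most
\begin{equation}\label{eq:fourier}
 C\int|\widehat u_0(\xi)|\max_{i\le n}\bigl\|P_i(\xi)-e^{\ii\xi_1W(t_i)}\bigr\|_{L^p(\Omega)}d\xi,
\end{equation}
and the maximum is at most $2$. Fix $\xi$. By \eqref{eq:moments}, $m_1\to\xi_1$ and
$m_2\to\xi_1^2$. Hence $\E|g|^2=1+o(\Delta t)$, $\E|g|^4=1+o(\Delta t)$, and
\[
 \E\bigl[g\,e^{-\ii\xi_1\Delta W}\bigr]
 =e^{-\xi_1^2\Delta t/2}\,\frac{1-(1-\vartheta)y/2+m_1\xi_1\Delta t}{1+\vartheta y/2}
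 =1+o(\Delta t).
\]
By independence, $P_i(\xi)-e^{\ii\xi_1W(t_i)}$ tends to zero in $L^2(\Omega)$ and is
bounded in $L^4(\Omega)$, uniformly in $i$. Since $p<4$, it tends to zero in
$L^p(\Omega)$. Dominated convergence in \eqref{eq:fourier} and Step 1 prove (i).

\emph{Step 4: proof of} (ii).
Take $\xi=h^{-1+1/s}\ee$ and put $\epsilon=4-4/s-\sigma>0$. By
\eqref{eq:moments}, $m_2-m_1^2\le C$ and $y^2\asymp\Delta t\,h^{-\epsilon}$. Lemma
\ref{lem:scalar} gives $\E|P_n(\xi)|^p\ge\exp(ch^{-\epsilon})$.

Let $\tilde u_n$ be the solution of the truncated scheme whose initial nodal values
are one at the origin and zero elsewhere. The truncated $n$-step operator on
$h\Z^d$ has the symbol $\sum_x\tilde u_n(x)e^{-\ii x\cdot\xi}$. The norm of a
convolution operator on $\ell^2$ is the supremum of the modulus of its symbol.
Hence, by \eqref{eq:trunc}, this sum differs from $P_n(\xi)$ by at most $e^{-1/h}$
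in $L^p(\Omega)$. It runs over a deterministic subset of $\Gamma$ with at most
$h^{-C}$ points. Thus $\E|\tilde u_n(y_h)|^p$ is superpolynomial for some
$y_h\in\Gamma$. By \eqref{eq:trunc}, the same holds for the original scheme on
$\Gamma$, and Lemma \ref{lem:density} completes the proof.
\end{proof}

\end{document}
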